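# Optimal Virtual Cluster-based Scheduling of Implicit Deadline Sporadic Tasks with a Constant Number of Migrations for Every Job

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several online algorithms schedule every implicit deadline sporadic task system of utilization at most $m$ on $m$ identical processors. One is the virtual cluster-based algorithm VC-IDT of Easwaran, Shin and Lee. Under VC-IDT a single job can migrate arbitrarily often, and the overhead guarantees of later optimal algorithms concern totals or averages. In this paper we show that optimality is compatible with a worst-case guarantee for each job. We use the standard model, in which independent sequential jobs can be preempted and moved at any instant without cost. We develop an optimal online algorithm under which the number of migrations of every job is bounded by an absolute constant, independent of the periods and of the numbers of tasks and processors. The total number of preemptions is linear in the number of released jobs. The migration bound given by our proof is large (16,514). When no task has utilization above $1/16$, we show that one migration per job suffices, and this cannot be improved.

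## 1 Introduction

Multiprocessor real-time schedulers differ in how freely they move work between processors. Schedulers that keep each job on one processor preserve its cache state, but they may have to leave almost half of the platform unused. Schedulers with unrestricted migration can use all of it. For implicit deadline sporadic tasks on $m$ identical processors, an algorithm is *optimal* if it meets all deadlines whenever the total utilization is at most $m$.

Easwaran, Shin and Lee [2009] obtained such an algorithm, VC-IDT, through *virtual clustering* (their Theorem 6). Each task is represented by a periodic interface whose period $\Pi$ is the greatest common divisor of the task periods. The interfaces are scheduled by the wrap-around rule of McNaughton [1959]. For $n$ tasks, their analysis gives a bound of $nt/\Pi$ preemptions over time $t$.

In this paper we ask how often an individual job must migrate under an optimal online algorithm. This quantity matters in hard real-time analysis, because a small average does not protect the job on which the migrations are concentrated.

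**Motivating example.** Consider two processors and three tasks of utilization $2/3$, with periods $3N$, $3N+3$ and $3N+6$. Then $\Pi=3$, and VC-IDT executes one of the tasks on both processors in every interface period. A job of this task released at time $0$ migrates at least $2N-1$ times.

Now use a different rule. A job takes an unowned processor if there is one, and owns it until its deadline. Suppose a third job arrives while both processors are owned, and let $\ell$ be the time until the earliest of the three deadlines. The new job borrows $\ell/3$ time units from each processor. It visits last the processor whose owner has the earlier deadline, and inherits that processor if it outlives the owner. All deadlines are met, and no job migrates more than once.

**Interfaces made of jobs.** To extend this idea to all task systems, we keep the hierarchical structure of virtual clustering but change the interfaces. Our clusters own some processors and express the rest of their demand as jobs generated at run time. Two difficulties arise. First, no capacity may be lost when interfaces are packed onto processors. We therefore construct clusters with two interfaces of adjustable size. Second, one long job may give rise to many interface jobs, and it must not follow each of them to another processor. We let other jobs make these trips in its place, and no job does so more than a constant number of times.

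**Contributions.** Our results concern independent implicit deadline sporadic tasks on $m$ identical processors, with total utilization at most $m$ and cost-free preemption at arbitrary instants. We make three contributions.

1. We present an optimal online algorithm, *Virtual Clustering with Bounded Migration* (VC-BM), under which every job migrates at most 16,514 times (Theorem 1). The constant has not been optimized.
2. The same theorem bounds the number of preemptions by a constant times the number of released jobs. The dependence of VC-IDT on $\Pi$ thus disappears from both measures.
3. If every utilization is at most $1/16$, one migration per job suffices (Theorem 2). For $m\ge2$ this is the smallest possible number.

## 2 Task and resource models

In this section we describe the tasks, the class of schedules that we construct, and our notion of a cluster.

### 2.1 Task and platform models

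**Task model.** A *job* $j$ has a window $[r_j,d_j)$ and an amount of work, which must be executed sequentially within the window. Its *density* is its work divided by the length of its window. We call the job *present* throughout its window, even after it has completed.

A *stream* of rate $u\in(0,1]$ is a sequence of jobs of density $u$ with pairwise disjoint windows in $[0,\infty)$. Only finitely many of them are released in any bounded interval. We write $u_j$ for the rate of the stream of job $j$, and $u(\mathcal S)$ for the total rate of a set $\mathcal S$ of streams.

An implicit deadline sporadic task $(T_i,C_i)$, where $C_i\le T_i$, releases jobs with work $C_i$ and window length $T_i$, at least $T_i$ apart. It therefore generates a stream of rate $C_i/T_i$. We prove our results for arbitrary finite sets of streams. An *online* algorithm knows the rates in advance and learns the window of each job at its release.

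**Platform model.** There are $m$ identical unit-speed processors. Time is continuous, and scheduling actions take no time. A job is *preempted* when it stops executing on a processor before completion. It *migrates* when it resumes on a processor other than the one it last used. Successive jobs of a task may start on different processors.

### 2.2 Stack schedules

**Definition 1 (Stack schedule).** A *stay* of a job consists of a processor and a subinterval of the job's window. In a *stack schedule*, the stays of each job are disjoint in time, and each processor keeps its current stays on a stack. A stay is pushed when it begins, and it must be on top when it ends. Several such operations may take place, in sequence, at one instant.

A processor *serves* the job whose stay is on top, and it is *free* when its stack is empty. The schedule is *valid* if every job is served for a time at least equal to its work.

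Service given to a completed job is spent idling. Empty stays and jobs with no work are discarded throughout. A single parameter now controls both migrations and preemptions.

**Lemma 1.** *Suppose every job has at most $c$ stays. Then every job migrates at most $c-1$ times, and the number of preemptions in $[0,t]$ is at most $2c$ times the number of jobs released in $[0,t]$.*

*Proof.* A job does not change processor within a stay. It is preempted only when its stay ends or another stay is pushed directly above it. Hence each stay accounts for at most two preemptions. ∎

A set of jobs has *load at most $a$* if, for every interval $I$, the jobs with windows inside $I$ have total work at most $a|I|$. Load bounds add under unions. A set has load at most $a$ whenever its jobs can meet their deadlines by sharing one processor of speed $a$. In particular, this holds if the densities of the present jobs always sum to at most $a$.

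**Lemma 2.** *For a job set of load at most $1$, uniprocessor Earliest Deadline First (EDF), with a fixed rule for ties, gives a valid stack schedule with one stay per job.*

*Proof.* EDF meets all deadlines of such a set [Dertouzos 1974; Horn 1974]. Let the stay of a job extend from its first execution to its completion. A job that starts during this stay has higher priority, and so completes first. ∎

We use two operations on stack schedules. Both are online: their output up to time $t$ depends only on the input schedule up to $t$ and on data known when the interval concerned begins. The first assigns the free time of a processor to a job.

**Lemma 3 (Insertion).** *Let $J$ be a subinterval of the window of job $x$, in which $x$ has no stay. Suppose that every stay on processor $H$ lies inside $J$ or is disjoint from it. If $H$ is free for at least $e$ time units in $J$, then one new stay gives $x$ exactly $e$ of these units. Alternatively, one new stay gives $x$ all the free time of $H$ in $J$. No other job is affected.*

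*Proof.* At the start of $J$, place a stay of $x$ at the bottom of the stack of $H$. In the first case, end it as soon as $x$ has been served for $e$ units, at which moment it is on top. In the second case, end it when $J$ ends. ∎

The second operation converts service obtained anywhere on the platform into free time on a chosen processor.

**Lemma 4 (Proxy).** *Suppose job $X$ has window $I$, has at most $s$ stays, and is served for at least $e$ time units. Let processor $H$ be free throughout $I$. Let $f$ be a job whose window contains $I$ and which has no stay in $I$. Then $X$ can be removed from the schedule so that:*

1. *$f$ is served throughout $I$, using at most $2s+1$ stays;*
2. *all new stays on $H$ lie in $I$, and $H$ remains free for at least $e$ time units in $I$;*
3. *every other job keeps its service times and its number of stays, and every other processor keeps its free time.*

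*Proof.* Replace each stay of $X$ by a stay of $f$ with the same processor and interval. Move to $H$ every stay that would have been pushed above it. These stays lie within the replaced stay, so each moves as a whole. They keep their order, and hence their service. In each of the at most $s+1$ remaining parts of $I$, give $f$ a stay on $H$.

Nothing is pushed above $f$, so it is served throughout $I$. Within $I$, processor $H$ is free exactly when $X$ would have been served. ∎

### 2.3 Cluster model

**Definition 2 (Virtual cluster).** A *virtual cluster* consists of a set of streams, a possibly empty set of *private* processors, and an online rule that generates *exported* jobs. The rule depends only on the windows of the cluster's own jobs. The exported jobs form one or two sets, called *interfaces*.

Consider any valid stack schedule that avoids the private processors, contains the exported jobs (possibly among others), and gives each exported job at most $s$ stays. The cluster *turns $s$ stays into $s'$* if every such schedule can be transformed online into a valid stack schedule, using the private processors as well, in which:

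- the exported jobs are replaced by the cluster's own jobs;
- each of the cluster's own jobs has at most $s'$ stays;
- no other job gains a stay.

The last condition allows clusters to be processed one after another. An exported job is a *piece* of job $y$ if its window lies within that of $y$ and the transformation simply hands its stays to $y$.

## 3 Related work

**Optimal multiprocessor scheduling.** Besides VC-IDT, optimal algorithms for implicit deadline sporadic tasks include PD² [Srinivasan and Anderson 2002], DP-Wrap [Levin et al. 2010], U-EDF [Nelissen et al. 2012] and QPS [Massa et al. 2014]. The algorithms of Andersson and Bletsas [2008] and Bletsas and Andersson [2011] trade utilization against preemptions. For periodic tasks, RUN [Regnier et al. 2011] is optimal and incurs $O(\log m)$ preemptions per job on average. SPRINT [Baldovin et al. 2014] extends RUN to many, but not all, sporadic task systems. To our knowledge, no published optimal online algorithm has a constant bound on the migrations of each individual job.

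**Limited migration.** Schemes that split the window of a job among processors [Kato et al. 2009; Burns et al. 2012] migrate little. They reach nearly full utilization in experiments [Brandenburg and Gül 2016], but do not guarantee it. EDF-os [Anderson et al. 2014] uses the whole platform without migrating jobs, but ensures only bounded tardiness.

In the offline setting, Megow and Zondervan [2026] show that a job set feasible on $m$ processors can be scheduled without migration on $2m-1$ processors. This is tight, and it improves a result of Kalyanasundaram and Pruhs [2001]. Our algorithm is online and uses no extra processors. Some restriction on deadlines is necessary, since general sporadic task systems admit no optimal online multiprocessor algorithm [Fisher et al. 2010].

**Ideas used in this paper.** The division into clusters and interfaces follows Easwaran et al. [2009]. Streams are a sporadic form of the fixed-rate tasks of RUN, and the scheduling of idle time by EDF in Section 4.1 is the duality used in RUN. In Section 4.2, two demands of total rate above one fill a processor and pass on their excess, as in QPS. Lemma 8 uses McNaughton's rule and the composite processors of Gonzalez and Sahni [1978]. The nesting of preemptions in Lemma 2 is well known [Baker 1991].

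## 4 Clusters with one interface

In this section we construct two clusters. The first accepts any number of streams, provided that their total idle rate is below one. The second accepts arbitrary rates below one, at a cost that depends on the size of the cluster.

### 4.1 Heavy clusters

Consider $q\ge1$ streams with rates $u_i<1$. Put $w_i=1-u_i$, and assume that $W=\sum_i w_i<1$. The *heavy cluster* for these streams has $q-1$ private processors. On release, job $j$ receives an *idle budget* $b_j=w_j(d_j-r_j)$.

The time during which $q$ jobs are present is divided into *rounds*. Consider a round that starts at $t$.

- Its *donor* $h$ is a present job with the earliest deadline among those with positive budget.
- The budget $b_h$ decreases at rate $W$. The round ends at the first time $t'$ at which $b_h=0$ or a present job reaches its deadline.
- Its *proxy* $f$ is $h$ if $b_h=0$ at $t'$. Otherwise $f$ is a job with deadline $t'$.
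- The cluster exports a job with window $[t,t')$ and density $1-W$.

No stream can release a job in $(t,t')$, so $t'$ and $f$ are known at time $t$. A job is a proxy at most once because its budget runs out, and at most once because of its deadline. In particular, bounded intervals contain finitely many rounds.

**Lemma 5.** *A donor exists at the start of every round. The interface of a heavy cluster is a stream of rate $1-W$, and for every $s\ge1$ the cluster turns $s$ stays into $3s+3$.*

*Proof.* For a real number $z$, define
$$\Phi_z(t)=\sum_{j\text{ present at }t,\ d_j\ge z}\bigl(b_j(t)-w_j(d_j-t)\bigr).$$
The sum $\Phi_0$ includes all present jobs. We show that every $\Phi_z$ remains nonnegative.

A release adds a zero term. When jobs expire at time $t$, the sums with $z>t$ do not change. Each of the other sums becomes equal to one with $z$ slightly above $t$. Outside rounds, all terms increase.

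During a round, $\Phi_0$ has derivative $-W+\sum_i w_i=0$. If $z>d_h$, then $\Phi_z$ does not decrease. If $z\le d_h$, the present jobs omitted from $\Phi_z$ have zero budget, by the choice of $h$. Their terms are negative, so $\Phi_z\ge\Phi_0\ge0$.

At the start of a round we therefore have $\sum_j b_j\ge\sum_j w_j(d_j-t)>0$, and a donor exists. The rounds are disjoint, so the exported jobs form a stream.

At any time, at most $q-1$ present jobs are not acting as proxy. Let each of them *hold* a distinct private processor, which it keeps until its deadline or until it becomes a proxy. A job has at most two holding intervals, because a round of which it is the proxy on account of its deadline ends its window.

Now take a schedule of the exported jobs. In a round with $f=h$, treat the exported job as a piece of $h$. In a round with $f\ne h$, apply Lemma 4 to the exported job, the proxy $f$ and the processor held by $h$. Finally, for each holding interval, use Lemma 3 to give the holder all the free time of its processor.

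A present job then goes unserved only in rounds of which it is the donor. In such a round it loses at most $W(t'-t)$ time units, which is the amount taken from its budget. Hence job $j$ is served for at least $(1-w_j)(d_j-r_j)$ time units.

A job has at most two stays as a holder. It has at most $s$ in the round that exhausts its budget, and at most $2s+1$ in the other round of which it may be the proxy. The total is at most $3s+3$. ∎

### 4.2 Nested clusters

Consider $n$ streams with rates below $1$ and total rate at most $p+\alpha$, where $p\ge1$ is an integer and $\alpha\ge0$. The *nested cluster* has $p$ private processors. It is defined by a recursive procedure
$$\mathrm{Nest}(I,\mathcal S,H,\rho,\mathcal Q).$$
This procedure serves the streams $\mathcal S$ during the interval $I$. It uses a *host* processor $H$ and a set $\mathcal Q$ of spare processors, and it must leave a fraction $\rho\in[0,1]$ of the host's time free. Every call satisfies
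$$\rho+u(\mathcal S)\le 1+|\mathcal Q|+\alpha. \tag{1}$$
The initial call has $I=[0,\infty)$, all $n$ streams, $\rho=0$ and $p-1$ spare processors.

**Selection rule.** A call proceeds in consecutive *steps*, and waits whenever no job of $\mathcal S$ is present. A step that starts at time $t$ selects a present job $x$ of $\mathcal S$ with the latest deadline. The step occupies the interval $J=[t,d_x)\cap I$, regardless of later releases. Let $u=u_x$, and let $\mathcal S'$ be $\mathcal S$ without the stream of $x$.

If $\rho+u>1$, put $\rho'=\rho+u-1<1$. In that case cut $J$ into consecutive intervals $J_1$ and $J_2$ such that
$$(1-\rho')|J_1|=(1-u)|J|,\qquad (1-\rho')|J_2|=(1-\rho)|J|.$$
These lengths sum to $|J|$, and they satisfy
$$\rho'|J_1|+|J_2|=u|J|,\qquad |J_1|+\rho'|J_2|=\rho|J|. \tag{2}$$

**Actions of a step.** There are three cases.

**(a)** $\rho+u\le1$. Call $\mathrm{Nest}(J,\mathcal S',H,\rho+u,\mathcal Q)$. Use Lemma 3 to give $x$ exactly $u|J|$ units on $H$.

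**(b)** $\rho+u>1$ and $\mathcal Q\ne\emptyset$. Choose $Q\in\mathcal Q$, and make the calls
$$\mathrm{Nest}(J_1,\mathcal S',Q,\rho',\mathcal Q\setminus\{Q\}),\qquad \mathrm{Nest}(J_2,\mathcal S',H,\rho',\mathcal Q\setminus\{Q\}).$$
Use Lemma 3 to give $x$ exactly $u|J|$ units on $Q$.

**(c)** $\rho+u>1$ and $\mathcal Q=\emptyset$. Export two jobs of density $\rho'$, with windows $J_1$ and $J_2$. The first is a piece of $x$. Apply Lemma 4 to the second, with processor $H$ and $f=x$. Also, for each job $y$ of $\mathcal S'$, export a piece of density $u_y$ with window $[r_y,d_y)\cap J$.

An insertion is applied to the schedule that results from the recursive calls of its step. Every stay already on the processor concerned then lies inside $J$ or is disjoint from it, as Lemma 3 requires. This order of composition needs no knowledge of the future, because $J$, $J_1$ and $J_2$ are known when the step starts.

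**Lemma 6.** *The interface of a nested cluster has load at most $\alpha$, and the cluster turns one stay into $4n\,2^{p-1}$.*

*Proof.* All recursive calls satisfy (1), and each has one stream fewer than its parent. A step ends at a deadline or at the end of its call. Hence bounded intervals contain finitely many steps.

*Service.* We prove by induction on $|\mathcal S|$ that a call has the following properties.

1. Each job $y$ of $\mathcal S$ is served for at least $u_y\,|[r_y,d_y)\cap I|$ time units in $I$.
2. The call takes free time only from $H$ and $\mathcal Q$, and only within $I$. If $I$ is bounded, $H$ remains free for at least $\rho|I|$ time units in $I$.
3. The densities of the present exported jobs always sum to at most $\alpha$.

While the call waits, $H$ is free and nothing is exported. It therefore suffices to check each step on its interval $J$.

In case (a), the recursive call leaves at least $(\rho+u)|J|$ free units on $H$. Job $x$ takes $u|J|$ of them, and at least $\rho|J|$ remain.

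In case (b), the first call does not use $H$ and the second does not use $Q$. By (2), they leave at least $u|J|$ free units on $Q$ and at least $\rho|J|$ on $H$. In both cases, the remaining claims follow from the induction hypothesis.

In case (c), job $x$ receives at least $\rho'|J_1|+|J_2|=u|J|$ units. The host is free for at least $|J_1|+\rho'|J_2|=\rho|J|$ units. The other jobs are served through their pieces. By (1), the exported density is at most
$$\rho'+u(\mathcal S')=\rho+u(\mathcal S)-1\le\alpha.$$

*Number of stays.* Fix a job $y$. Let $D$ be the set of deadlines of the other jobs of the cluster that are present at $r_y$. Since $|D|\le n-1$, these points cut the window of $y$ into at most $n$ half-open segments. Fix one segment $G$. We claim the following.

> $(*)$ If the stream of $y$ belongs to a call, then at most one step of that call meets $G$.

Consider the first such step, with start time $t$ and selected job $x$. If $t\ge r_y$, then $y$ is present at $t$, and the selection rule gives $d_x\ge d_y$. If $t<r_y$, then $x$ is present at $r_y$, so $d_x\in D$. In neither case is $d_x$ interior to $G$. The step therefore lasts at least until the end of $G$ or the end of the call. This proves $(*)$.

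Case (a) makes one call with the same number of spare processors. Case (b) makes two calls with one fewer, and case (c) makes none. Once $y$ is selected, its stream is absent from all deeper calls. Thus, in a call with $k$ spare processors and its descendants, at most $2^k$ steps meet $G$ and either select $y$ or export a piece of it.

Each such step gives $y$ at most four stays. The maximum occurs when $y$ is selected in case (c), where it has one stay from its piece and at most three from Lemma 4. Taking $k=p-1$ and summing over the segments completes the proof. ∎

## 5 Clusters with two interfaces

Interfaces of fixed size cannot in general fill a processor exactly. In this section we construct clusters whose exported demand can be divided between two processors in adjustable proportions.

### 5.1 Triples

We first generalize the motivating example. Consider three streams with total rate $V$ and largest rate $M$. Let $a_1,a_2\ge M$ satisfy $a_1+a_2=V$. A *triple* has no private processors. It has two interfaces, each of which has at most one *owner* at any time.

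A released job becomes the owner of an unowned interface, if there is one. A job $j$ that becomes an owner at time $t$ remains so until $d_j$. It exports to its interface one piece, with window $[t,d_j)$ and density $u_j$.

Suppose job $z$ is released at time $t$ while both interfaces are owned. Let $v_1,v_2$ be the rates of the owners, and let $t+\ell$ be the earliest of the three deadlines. We call $[t,t+\ell)$ a *visit*. Job $z$ exports to interface $i$ a piece with work $(a_i-v_i)\ell$ and density $a_i$. The windows of the two pieces are consecutive and start at $t$.

The second piece goes to the interface whose owner has the earlier deadline, with ties broken arbitrarily. If $z$ is still present at $t+\ell$, that owner has just expired. Job $z$ then becomes the owner of this interface, ahead of any newly released job.

**Lemma 7.** *Interface $i$ of a triple has load at most $a_i$, and the triple turns one stay into three. The successive pieces of a job change interface at most once.*

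*Proof.* The two pieces of a visit have total work $(V-v_1-v_2)\ell=u_z\ell$. Their windows have total length at most $u_z\ell/M\le\ell$, so they lie within the visit. Thus each job is divided into at most three pieces, with disjoint windows and the correct total work. If there is a third piece, it uses the same interface as the second.

To bound the load, run interface $i$ on a processor of speed $a_i$. Serve each visiting piece throughout its window, and serve the owner's piece at all other times. Every visiting piece completes.

No job is released strictly inside a visit, so visits are disjoint. Each visit lies within the window of the current owner's piece. During a visit the owner receives $a_i\ell-(a_i-v_i)\ell=v_i\ell$ units. At other times it is served at speed $a_i\ge v_i$. Hence its piece also completes. ∎

### 5.2 Splitting clusters

A triple needs room at least $M$ on each of two processors, which is too restrictive for larger rates. For rates up to $1/2$ we instead run two copies of Nest and divide a few long jobs between them. The division uses the following lemma.

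**Lemma 8.** *Let $a>0$, $b\ge0$ and $\rho_1,\dots,\rho_4\in[0,a]$ satisfy $\sum_i\rho_i=a+b$. Any bounded interval $J$ can be cut into at most four parts, each labeled by a pair $(i,j)$ with $i\ne j$, with the following property. If index $i$ receives speed $a$ and index $j$ receives speed $b$ in each part labeled $(i,j)$, then every index $k$ receives $\rho_k|J|$ in total.*

*Proof.* Assume that $J=[0,1)$. Suppose first that some $\rho_i$, say $\rho_1$, is at least $b$. Choose $\lambda\in[0,1]$ with $\lambda a+(1-\lambda)b=\rho_1$. Give index $1$ speed $a$ before $\lambda$ and speed $b$ afterwards. The speed that it does not use has total capacity $\rho_2+\rho_3+\rho_4$. Give this capacity to indices $2$, $3$ and $4$ in turn. There are at most three cut points.

Otherwise every $\rho_i$ is at most $\min(a,b)$, and $b>0$. Assign the indices in turn to speed $a$, and continue on speed $b$ from time $0$ when speed $a$ is used up. An index that wraps around occupies total time at most $\rho_i/\min(a,b)\le1$, so its two intervals are disjoint. Again there are at most three cut points. ∎

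Consider $n$ streams with rates at most $1/2$ and total rate $4+\alpha+\beta$, where $\alpha,\beta\ge0$. The *splitting cluster* has private processors $H_1,\dots,H_4$. It is defined by a procedure $\mathrm{Split}(I,\mathcal S,\rho_1,\dots,\rho_4)$, which must leave a fraction $\rho_i$ of $H_i$ free. Every call satisfies
$$\rho_i\le\tfrac12,\qquad \sum_i\rho_i<1,\qquad \sum_i\rho_i+u(\mathcal S)=4+\alpha+\beta.$$
The initial call has $I=[0,\infty)$, all $n$ streams, and every $\rho_i=0$.

Steps follow the selection rule of Section 4.2, which defines $x$, $u$, $J$ and $\mathcal S'$. Let $k$ be the first index with $\rho_k+u\le1/2$. For this step, put $\rho'_k=\rho_k+u$ and $\rho'_i=\rho_i$ for $i\ne k$. Let $S=\sum_i\rho'_i$.

If $S<1$, call $\mathrm{Split}(J,\mathcal S',\rho'_1,\dots,\rho'_4)$. Otherwise $1\le S<3/2$, and we proceed as follows.

1. Move streams of $\mathcal S'$ one at a time into an initially empty set $\mathcal A$, until $a=2+\alpha-u(\mathcal A)$ is at most $1$. Put $\mathcal B=\mathcal S'\setminus\mathcal A$ and $b=S-a$.
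2. Apply Lemma 8 to $a$, $b$, $\rho'_1,\dots,\rho'_4$ and $J$.
3. For each part $K$ with label $(i,j)$, let $Q$ and $Q'$ be the two private processors other than $H_i$ and $H_j$. Run in parallel
$$\mathrm{Nest}(K,\mathcal A,H_i,a,\{Q\})\quad\text{and}\quad\mathrm{Nest}(K,\mathcal B,H_j,b,\{Q'\}).$$
These calls export to the first and second interface, respectively.

In both cases, finally use Lemma 3 to give $x$ exactly $u|J|$ units on $H_k$.

**Lemma 9.** *The splitting cluster is well defined. Its interfaces have loads at most $\alpha$ and $\beta$, and it turns one stay into $32n$.*

*Proof.* The numbers $\rho_i$ arise by first-fit packing of the rates selected in the enclosing steps into bins of size $1/2$. Any two nonzero $\rho_i$ therefore sum to more than $1/2$. Since $\sum_i\rho_i<1$, some $\rho_i$ is zero. Hence the index $k$ exists.

During the construction of $\mathcal A$, the value of $a$ starts at $2+\alpha$ and falls by at most $1/2$ at a time. Moving all of $\mathcal S'$ would give $a=S-2-\beta<1$. The process therefore stops with $1/2<a\le1$. It follows that $0\le b<1$ and $\rho'_i\le a$, so Lemma 8 applies. Moreover,
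$$a+u(\mathcal A)=2+\alpha,\qquad b+u(\mathcal B)=2+\beta.$$
Thus the two calls of Nest satisfy (1), with parameters $\alpha$ and $\beta$ respectively.

The two calls have disjoint sets of private processors. By part 3 of Lemma 4, neither alters the service or free time obtained by the other. Properties 1–3 from the proof of Lemma 6 therefore hold for both. They give the load bounds and the required service for $\mathcal S'$. Together with Lemma 8, they also show that each $H_i$ is left free for at least $\rho'_i|J|$ time units. When $S<1$, the same conclusions follow by induction on $|\mathcal S|$. After the insertion of $x$, each $H_i$ retains at least $\rho_i|J|$ free units, as required.

For the number of stays, fix a job $y$ and a segment $G$ as in the proof of Lemma 6. Claim $(*)$ uses only the selection rule, so it holds for Split as well. Within $G$, job $y$ is therefore either selected by one step of Split, or handled by at most four calls of Nest with one spare processor each. This gives at most $4\cdot2$ steps, each contributing at most four stays. There are at most $n$ segments. ∎

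## 6 Virtual cluster-based scheduling algorithms

In this section we assemble the clusters into optimal algorithms. Interfaces and unclustered streams are assigned offline to *shared* processors, each of which runs EDF.

We fill the shared processors one at a time. The processor being filled is *open*, and its *room* $\alpha$ is one minus the sum of the load bounds assigned to it. We close a processor only when its room is exactly zero.

### 6.1 Packing small streams

Put $\delta=1/16$, and call a stream *small* if its rate is at most $\delta$.

**Lemma 10.** *Given any finite set of small streams, all but at most six can be assigned to shared processors, either whole or through triples. Every processor used, except the open one, is left with room zero.*

*Proof.* Keep the unassigned streams in nonincreasing order of rate. We repeat the following iteration, maintaining $\alpha\ge1-4\delta$ at its start.

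While at least six streams remain and the largest rate exceeds twice the sixth largest, assign the largest stream to the open processor. In the sequence of rates so assigned, each is less than half of the one five places earlier. Their sum is at most $5\delta(1+\frac12+\frac14+\cdots)=10\delta$. Hence $\alpha\ge1-14\delta=2\delta$ afterwards.

If fewer than six streams remain, stop. Otherwise set aside the six largest, with rates $v_1\ge\dots\ge v_6$ and $v_1\le2v_6$. Put
$$A=v_1+v_4,\qquad B=v_2+v_3+v_5+v_6.$$
Then $A\le2\delta\le\alpha$, and
$$B-A=(v_2+v_5-v_1)+(v_3-v_4)+v_6\ge v_6.$$
While $\alpha>B$ and other streams remain, assign one of them to the open processor. Each has rate at most $v_6$, so $\alpha\ge A$ is preserved. If they run out while $\alpha>B$, stop with the six streams unassigned.

Otherwise $A\le\alpha\le B$. The intervals $[v_1,v_2+v_3]$ and $[v_4,v_5+v_6]$ are nonempty because $v_1\le2v_6$. We can thus write $\alpha=a+a'$, with $a$ in the first interval and $a'$ in the second.

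Form one triple from the first three streams, with parameters $a$ and $v_1+v_2+v_3-a$. Both are at least $v_1$. Form another from the last three, with parameters $a'$ and $v_4+v_5+v_6-a'$. Both are at least $v_4$.

The first interfaces of the two triples fill the open processor exactly, and we close it. Assign the second interfaces to a new open processor. Their load bounds sum to $A+B-\alpha\le B\le4\delta$, which restores the invariant. ∎

### 6.2 VC-BM scheduling algorithm

VC-BM forms its clusters in five stages, using only the rates.

1. Give each stream of rate $1$ its own processor.
2. Scan the streams with rates in $(1/2,1)$, completing a group as soon as its sum $W=\sum(1-u_i)$ reaches $1/2$. Every group has $W<1$. Make each group, including a final incomplete one, a heavy cluster, and replace it by its interface stream. All streams now have rate at most $1/2$, except possibly one *exceptional* stream of rate below $1$.
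3. Apply Lemma 10 to the small streams.
4. While the unassigned nonexceptional streams have total rate at least $4+\alpha$, collect them one at a time until that value is first reached. Their total is $4+\alpha+\beta$ with $0\le\beta<1/2$. Make them a splitting cluster. Its first interface fills the open processor, which is closed. Its second interface goes to a new open processor.
5. Let $R$ be the total rate of all remaining streams. If $R\le\alpha$, assign them to the open processor. Otherwise make them a nested cluster with $p=\lceil R-\alpha\rceil$ private processors, and assign its interface to the open processor.

**Theorem 1.** *Consider implicit deadline sporadic tasks $(T_1,C_1),\dots,(T_n,C_n)$ with $C_i\le T_i$, on $m$ identical processors as in Section 2.1. The online algorithm VC-BM meets all deadlines for all legal release sequences if and only if*
$$\sum_{i=1}^n\frac{C_i}{T_i}\le m.$$
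*In that case, with $c=16{,}515$:*

1. *every job migrates at most $c-1$ times;*
2. *the number of preemptions in $[0,t]$ is at most $2c$ times the number of jobs released in $[0,t]$.*

*The same guarantees hold for any finite set of streams with total rate at most $m$.*

*Proof.* If the total utilization exceeds $m$, periodic releases eventually overload the platform. For the converse, consider streams of total rate $U\le m$.

*Number of processors.* For each cluster formed in stages 2–4, the total rate of its streams equals its number of private processors plus the load bounds of its interfaces. For a heavy cluster this is the identity $q-W=(q-1)+(1-W)$. Each closed processor carries load bounds that sum to exactly $1$.

Let $L$ be the number of processors allocated before stage 5, excluding the open one. Then
$$U=L+(1-\alpha)+R.$$
If $R\le\alpha$, we use $L+\lceil1-\alpha+R\rceil=\lceil U\rceil$ processors, since an empty open processor is not needed. Otherwise we use $L+1+\lceil R-\alpha\rceil=\lceil U\rceil$. In both cases this is at most $m$.

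*Sizes of the clusters.* After stage 3, at most six unassigned streams are small. A splitting cluster has total rate below $11/2$, so it has at most $6+87=93$ streams.

After stage 4, the remaining nonexceptional streams have total rate below $4+\alpha\le5$. The nested cluster therefore has at most $6+79+1=86$ streams. Also $R<5+\alpha$, so $p\le5$.

*The schedule.* By Lemmas 6, 7 and 9, every shared processor has load at most $1$. Lemma 2 gives a valid stack schedule on these processors, with one stay per job.

Apply the transformations of the triples, the splitting clusters and the nested cluster, one cluster after another. None of them increases the number of stays of a job outside its own cluster. Every job of a stream that entered stages 3–5 then has at most
$$\max\{3,\ 32\cdot93,\ 4\cdot86\cdot2^4\}=5504$$
stays.

Finally, apply the transformations of the heavy clusters. By Lemma 5, their jobs have at most $3\cdot5504+3=c$ stays, and no other job gains a stay. Jobs from stage 1 have one stay each.

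We have composed EDF with finitely many online transformations. The result is thus a valid online stack schedule of the original jobs, and Lemma 1 gives both bounds. ∎

### 6.3 Task systems with small utilizations

When all streams are small, triples are the only clusters needed. We apply Lemma 10 and assign the remaining streams to the open processor if they all fit. Otherwise we assign them to one new processor.

**Theorem 2.** *Consider implicit deadline sporadic tasks with $C_i/T_i\le1/16$ for all $i$ and $\sum_i C_i/T_i\le m$, on $m$ identical processors as in Section 2.1. The online algorithm just described meets all deadlines, and every job migrates at most once. The number of preemptions in $[0,t]$ is at most six times the number of jobs released in $[0,t]$.*

*For every $m\ge2$, some task system of this kind cannot be scheduled without job migration.*

*Proof.* The streams left by Lemma 10 have total rate at most $6/16$, so they fit on one processor. A new processor is used only if the total utilization exceeds the number of processors already opened. Hence at most $m$ processors are used.

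By Lemmas 2 and 7, all deadlines are met. Each job has at most three stays and changes processor at most once. Lemma 1 bounds the preemptions.

For the last claim, take $16m+1$ tasks with $T_i=16m+1$ and $C_i=m$, and release them together. Without migration, some processor must execute 17 of these jobs. Their total work is $17m$, which exceeds $16m+1$ for $m\ge2$. ∎

**Discussion.** The preemption bounds in these theorems cannot be made to hold for each job separately. On one processor, release the tasks $(2,1)$ and $(2N,N)$ periodically from time $0$. The long job can execute for at most one unit in each window of the short task, and hence for at most two consecutive units. Every valid schedule therefore preempts it at least $N/2-1$ times.

For general utilizations, the improvement over VC-IDT is asymptotic. Task $i$ releases at most $1+t/T_i$ jobs in $[0,t]$, so Theorem 1 replaces the preemption bound $nt/\Pi$ by $O(n+\sum_i t/T_i)$. It also replaces up to order $T_i/\Pi$ migrations of a job by a constant. However, when all periods are small multiples of $\Pi$, the numerical bounds of VC-IDT are smaller. VC-IDT can also be dispatched from a static table, whereas VC-BM reacts to releases.

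## 7 Conclusions

We have shown that implicit deadline sporadic tasks can be scheduled online at full utilization on identical processors, with a constant number of migrations for every job. The algorithm uses virtual clusters whose interfaces are jobs. Clusters with two interfaces fill processors exactly, and the proxy operation lets a long job stay in place while its demand is exported.

For utilizations of at most $1/16$, the best possible bound on two or more processors is exactly one migration per job. For arbitrary utilizations, the best bound lies between 1 and 16,514, and we expect it to be much closer to the lower value. Determining it remains open, as does extending the guarantee to schedulers that may preempt only at integer times.
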